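\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\def\d{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}

\title{The critical length for eradication in the Fisher-Stefan system\\ with a small Stefan coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global null controllability of the one-dimensional Fisher-Stefan system by a flux control at the fixed end. Initial densities are $C^1$ with values in $[0,1]$. The control time is free, and no sign or size constraint is put on the control or on the controlled density. For every Stefan coefficient $\mu>0$ there is a point of no return: if the initial density is at least $\delta>0$ on a long enough interval, then the front of every global controlled solution has the asymptotic speed of an uncontrolled invasion. For small $\mu$ we locate the transition. Let
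\[
L_c(\mu)=2\log\frac{120\sqrt3}{j_0\,\mu}-\log(2+\sqrt3),
\]
where $j_0$ is the first positive zero of the Bessel function $J_0$. Given $\gamma,\delta\in(0,1)$, if $\mu$ is small enough, every population of length $L_0\le L_c(\mu)-\gamma$ can be driven exactly to zero. No population of length $L_0\ge L_c(\mu)+\gamma$ with density at least $\delta$ on $[1,L_0-1]$ can be driven to zero, or even asymptotically slowed down.
\end{abstract}

\section{Introduction and main results}

The \textbf{Fisher-KPP} equation $\varrho_t-\varrho_{xx}=\varrho(1-\varrho)$ describes a population that diffuses and grows logistically. Du and Lin \cite{DuLin} let the habitat $(0,L(t))$ expand according to Stefan's law. With a flux control $u$ at the fixed end, their \textbf{Fisher-Stefan} model reads
\begin{equation}\label{FS}
\left\{
\begin{aligned}
&\varrho_t-\varrho_{xx}=\varrho(1-\varrho) &&\text{in } Q_L=\{0<x<L(t),\ 0<t<T\},\\
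&\varrho_x(0,t)=u(t),\quad \varrho(L(t),t)=0 &&\text{in }(0,T),\\
&L'(t)=-\mu\varrho_x(L(t),t) &&\text{in }(0,T),\\
&L(0)=L_0,\quad \varrho(\cdot,0)=\varrho_0 .
\end{aligned}\right.
\end{equation}
When $u=0$, every nonzero population with $L_0\ge\pi/2$ spreads, and $L(t)/t\to c_\mu$. Here $c_\mu\in(0,2)$ is the unique $k>0$ for which the solution $q_k$ of
\begin{equation}\label{semi}
q''-kq'+q(1-q)=0,\qquad q(0)=0,\qquad \mu q'(0)=k
\end{equation}
increases to $1$; see \cite{DuLin,DuLou}.

Motivated by the removal of harmful species, Boutaayamou, Et-tahri, Maniar and Periago \cite{BEMP} proved that \eqref{FS} is locally exactly controllable to its smooth trajectories. In particular, small populations can be eradicated. Their proof builds on the work of B\'arcena-Petisco, Fern\'andez-Cara and Souza \cite{BFS} on the Stefan problem without reaction. Other results for small data are in \cite{CLT,FS}, and motion planning with a quadratic reaction is treated in \cite{DPRM}. These works leave open whether an invasion that is already established can be eradicated.

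Two neighbouring problems suggest opposite answers. If the density must stay nonnegative, the comparison principle obstructs extinction beyond the length $\pi$; see \cite{PTZ} for a fixed interval and \cite{KY} for a free boundary. Without constraints, on a fixed interval, the method of Coron and Tr\'elat \cite{CT} steers the positive steady state to zero in large time, whatever the length. The classical obstructions for superlinear equations (see \cite{FZ}) do not settle the matter, because the universal bound for \eqref{FS} is an upper bound on $\varrho$ and does not keep $\varrho$ away from zero.

In this paper, we show that the unconstrained free boundary problem has a critical length of its own, and we compute it up to $o(1)$ as $\mu\to0$. It results from a race. The control can push a localized dip of the density into the habitat, but only at a speed that is exponentially small in the distance to the ends. Eradication depends on whether this dip catches the front.

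\subsection{Main results and reformulation of the problem}

We use the class of solutions of \cite{BEMP}.

\begin{definition}
A state $(\varrho_0,L_0)$ is \emph{admissible} if $L_0>0$, $\varrho_0\in C^1([0,L_0])$, $0\le\varrho_0\le1$ and $\varrho_0(L_0)=0$. A \emph{controlled solution} on $[0,T]$ is a pair $(\varrho,L)\in H^{2,1}(Q_L)\times H^1(0,T)$, with $L>0$, that solves \eqref{FS} for some $u\in H^{1/4}(0,T)$. It is \emph{global} if it is defined for every $T$. A state is \emph{eradicable} if some controlled solution starting from it satisfies $\varrho(\cdot,T)=0$ for some $T>0$.
\end{definition}

An eradicating solution extends by $\varrho=0$ to a global solution with bounded $L$. Our first result holds for every $\mu$.

\begin{theorem}\label{T1}
Let $\mu>0$ and $\delta\in(0,1)$. There is $\Lambda=\Lambda(\mu,\delta)$ with the following property. If $(\varrho_0,L_0)$ is admissible and $\varrho_0\ge\delta$ on some interval of length $\Lambda$, then every global controlled solution satisfies
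\begin{equation}\label{speed}
\lim_{t\to\infty}L(t)/t=c_\mu .
\end{equation}
In particular, $(\varrho_0,L_0)$ is not eradicable.
\end{theorem}

Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$, and set
\[
L_c(\mu):=2\log\frac{120\sqrt3}{j_0\,\mu}-\log(2+\sqrt3)=2\log\frac1\mu+7.60\ldots
\]
Our main result is the following.

\begin{theorem}\label{T2}
Let $\gamma,\delta\in(0,1)$. There is $\mu_0>0$ such that, for every $\mu\in(0,\mu_0]$ and every admissible state $(\varrho_0,L_0)$:
\begin{enumerate}[label=\rm(\roman*)]
\item if $L_0\le L_c(\mu)-\gamma$, the state is eradicable;
\item if $L_0\ge L_c(\mu)+\gamma$ and $\varrho_0\ge\delta$ on $[1,L_0-1]$, every global controlled solution satisfies \eqref{speed}, and the state is not eradicable.
\end{enumerate}
\end{theorem}

\begin{remark}
By the strong maximum principle, a nonzero admissible state can reach $\varrho=0$ in finite time only through densities that are negative somewhere. This applies to (i), as it does to the local result of \cite{BEMP}. Some lower bound on $\varrho_0$ is needed in (ii), since small densities are eradicable at every length.
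\end{remark}

We work with $v:=1-\varrho$, which satisfies
\begin{equation}\label{E}
v_t=v_{xx}-v+v^2,
\end{equation}
together with $v(L(t),t)=1$ and $L'=\mu v_x(L(t),t)$. By parabolic regularity, controlled solutions are continuous, and they are classical for $t>0$ and $0<x\le L(t)$. Steady states $\Phi$ of \eqref{E} conserve
\[
H:=\tfrac12\Phi'^2-G(\Phi),\qquad G(s):=\tfrac12s^2-\tfrac13s^3 .
\]
Two steady states with $H=0$ are used throughout:
\[
V(x):=\frac{3}{2\cosh^2(x/2)}\quad(x\in\mathbb R),\qquad P(x):=-\frac{3}{2\sinh^2(x/2)}\quad(x>0).
\]
The \emph{bump} $V$ is the dip of the density mentioned above. With $x_0:=\log(2+\sqrt3)$, direct computation gives
\begin{equation}\label{const}
V(\pm x_0)=1,\qquad V'(-x_0)=\frac1{\sqrt3},\qquad \int_{\mathbb R}V'^2\,\d x=\frac65,\qquad\int_{\mathbb R}e^{\pm x}V^2\,\d x=12 .
\end{equation}
Also $V\sim6e^{-|x|}$ and $P\sim-6e^{-x}$ at infinity. We shall use four facts.

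\begin{enumerate}[label=(F\arabic*)]
\item If $v(\cdot,0)\ge P$, then $v\ge P$ at all times, whatever the control. This follows from the comparison principle, since $P(0^+)=-\infty$. In particular $v>-1$ for $x\ge3$.
\item (Sturm's theorem; see \cite{Matano,Sattinger}.) Let $z$ solve $z_t=z_{xx}+c(x,t)z$, with $c$ bounded, between two continuous curves, and let $z$ be continuous up to the boundary. Then $z(\cdot,t)$ has no more sign changes than $z$ has along the parabolic boundary up to time $t$.
\item (\cite[Theorem 3.1]{PQS}, applied to $v+1$; see also \cite[Theorem 4]{Q}.) There is an absolute constant $C$ such that every solution $v\ge-1$ of \eqref{E} in $(x_1,x_2)\times(0,T)$ satisfies
\[
v(x,t)\le C\big(1+t^{-1}+(T-t)^{-1}+\operatorname{dist}(x,\{x_1,x_2\})^{-2}\big).
\]
\item (\cite[Theorem 1]{BEMP}, for the trajectory $(0,\overline L,0)$.) Let $\overline L>0$. If $\varrho_0(L_0)=0$ and $|L_0-\overline L|+\|\varrho_0\|_{H^1}$ is small enough, depending on $\overline L$ and $\mu$, then $(\varrho_0,L_0)$ is eradicable.
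\end{enumerate}

Both halves of Theorem \ref{T2} come from one construction, a solution at the threshold between blow-up and collapse of a bump. Below $L_c$ it is the controlled trajectory. Above $L_c$ it is a barrier for all controlled trajectories.

Several of our tools are borrowed. Threshold solutions are studied in \cite{DuMatano}, and their drift away from a boundary in \cite{CLZG}. The reduction of slow motion to an ODE goes back to \cite{CP,FH}. Intersection arguments for Stefan problems are developed in \cite{DLZ}. They are combined with pieces of slow travelling waves in \cite{CDNZ}, which treats a different front law with a constant nonnegative boundary value.

\medskip
\noindent\textbf{Structure of this paper.} Section \ref{S2} contains estimates valid for every control and the proof of Theorem \ref{T1}. In Section \ref{S3} we construct threshold solutions and derive the law of motion of their bump. Section \ref{S4} proves Theorem \ref{T2}, and Section \ref{S5} concludes.

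\section{Study of arbitrary controlled solutions}\label{S2}

In this section $\mu>0$ is arbitrary and $(v,L)$ is a global controlled solution with $v\ge P$.

\subsection{Finite speed of influence}

\begin{lemma}\label{Lspeed}
For $\delta\in(0,1)$ there is $C_\delta$, independent of $\mu$ and of the control, with the following property. Let $t_0\ge0$, $T>0$, $D=C_\delta(1+T)$, and let $[a_1,a_2]\subset[0,L(t_0)]$ have length at least $2D$. Suppose that $v(\cdot,t_0)\le1-\delta$ on $[a_1,a_2]$ and $v(\cdot,t_0)\le1$ on $[a_2,L(t_0)]$. Then, for $t\in[t_0,t_0+T]$, the function $L$ is nondecreasing, $v\le1$ on $[a_1+D,L(t)]$, and, with $\kappa=\delta/2$,
\begin{equation}\label{decay}
v\le e^{-\kappa(t-t_0)}+e^{-\kappa(x-a_1-D)}+e^{-\kappa(a_2-D-x)}\quad\text{on }[a_1+D,a_2-D].
\end{equation}
\end{lemma}

\begin{proof}
We first prove a local claim: if $v\ge-1$ solves \eqref{E} for $|x|\le D-3$ and $0\le t\le T'\le T$, and $v(\cdot,0)\le1-\delta$, then $v(0,t)\le1-\delta/2$.

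By (F3), $v\le B(t):=C(1+t^{-1}+(T'-t)^{-1})$ for $|x|\le D-4$. Put
\[
s(t):=D-4-\frac{11}{\delta}\int_0^t\sqrt B,\qquad h:=(s-x)^{-2}+(s+x)^{-2}\quad(|x|<s(t)).
\]
If $C_\delta$ is large, then $s\ge2/\sqrt\delta$ on $[0,T']$, so $h(0,t)\le\delta/2$. Suppose that $v$ touches $1-\delta+h$ from below at a first time $t\in(0,T')$, at a point $x$. Let $\xi=s-|x|$. At that point $\xi^{-2}\le h\le\min(2\xi^{-2},B)$. Moreover $v^2-v\le2h^2/\delta$, because $v^2-v\le0$ if $h\le\delta$ and $v^2-v\le h(1+h)$ otherwise. Hence
\[
\frac{22}{\delta}\xi^{-4}\le\frac{22}{\delta}\sqrt B\,\xi^{-3}\le h_t\le h_{xx}+v^2-v\le\Big(12+\frac8\delta\Big)\xi^{-4},
\]
which is impossible. This proves the claim.

As long as $L>a_1+D$ and $v(a_1+D,t)<1$, the maximum principle gives $v\le1$ on $[a_1+D,L]$, and therefore $L'\ge0$. The solution is then defined on $[a_1,a_2]$, and the claim gives $v\le1-\kappa$ on $[a_1+D,a_2-D]$. By continuity this situation lasts until $t_0+T$. On the last interval we have $v_t\le v_{xx}-\kappa v$ wherever $v\ge0$, and comparison gives \eqref{decay}.
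\end{proof}

\subsection{A barrier that the control cannot cross}

The next lemma uses Kaplan's eigenfunction method \cite{Kaplan}.

\begin{lemma}\label{Lblow}
For $\sigma\in(0,1]$ there are $R\ge5$, $\tau\ge1$ and $\eta\in(0,1/4)$, with $2\eta<V(0)-V(\sigma)$, such that \eqref{E} has no solution on $[-R,R]\times[0,\tau]$ whose initial value is at least $\max\{V,V(\cdot-\sigma)\}-\eta$.
\end{lemma}

\begin{proof}
The function $\varphi_0=\cosh^{-3}(x/2)$ satisfies $\varphi_0''+(2V-1)\varphi_0=\frac54\varphi_0$. Let $\psi=\varphi_0\zeta^4$, where $\zeta$ is a cutoff supported in $(-R,R)$ and equal to $1$ on $[1-R,R-1]$. The difference $w$ between a solution and $V$ solves $w_t=w_{xx}+(2V-1)w+w^2$. By the inequalities of Young and Jensen, $m=\int w\psi$ satisfies
\[
m'\ge\frac54m+\int w^2\psi-C\int_{|x|\ge R-1}|w|\varphi_0\zeta^2\ \ge\ \frac54m+\frac{m^2}{2\int\varphi_0}-Ce^{-3R/2}.
\]
For $\eta$ small, $m(0)$ is bounded below by a positive number that depends only on $\sigma$. For $R$ large, $m$ therefore blows up before a time $\tau(\sigma)$.
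\end{proof}

Given $\sigma$, we fix these constants and put $R_1:=R+2C_{1/2}(1+3\tau)$. The barrier $W$ below does not lie above $v$. Instead, $v$ crosses $W$ and a translate of $W$ only once. Overtaking both would force $v$ to blow up.

\begin{proposition}\label{Pbar}
Let $0<a(t)<b(t)$ be continuous and nondecreasing on $[0,\infty)$. Let $W$ solve \eqref{E} between these curves and be continuous up to the boundary. Assume that, for some $t_0\ge0$:
\begin{enumerate}[label=\rm(B\arabic*)]
\item $W(a(t),t)<P(a(t))$ and $W(b(t),t)=1$ for all $t\ge0$.
\item For $t\ge t_0$, $b$ and $W$ are $C^1$ and $b'(t)<\mu W_x(b(t),t)$. Moreover, there is $X=X(t)$ such that $|W-V(\cdot-X)|\le\eta$ on $[X-R_1,X+R_1]\subset[a,b]$ and $W\le1$ on $[X+2,b]$.
\item For $s\in\{0,\sigma\}$, the function $v(\cdot,0)-W(\cdot-s,0)$ is nonnegative to the left of some point and nonpositive to its right.
\item For $0\le t\le t_0+\tau$,
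\begin{equation}\label{ahead}
b(t)+\sigma<L(t)\quad\text{and}\quad v(\cdot,t)\le1\ \text{ on }[b(t),L(t)].
\end{equation}
\end{enumerate}
Then \eqref{ahead} holds for all $t\ge0$, and for all $t\ge t_0$,
\begin{equation}\label{below}
v(\cdot,t)\le W(\cdot-\sigma,t)\quad\text{on }[X(t)+R,\,b(t)+\sigma].
\end{equation}
\end{proposition}

\begin{proof}
Suppose that \eqref{ahead} holds on $[0,T)$, where $t_0+\tau\le T<\infty$. Then $L$ is nondecreasing on $[0,T]$. For $s\in\{0,\sigma\}$ let $z_s=v-W(\cdot-s,\cdot)$. This function is positive at $x=a+s$, since $v\ge P$ and $P$ is increasing. It is nonpositive at $x=b+s$. By (B3) and (F2), for $t\le T$,
\begin{equation}\label{one}
z_s(x,t)>0\quad\Longrightarrow\quad z_s(\cdot,t)\ge0\ \text{ on }[a+s,x].
\end{equation}

We claim that \eqref{below} holds at any $t\in[t_0,T]$ such that $L$ is nondecreasing on $[t,t+\tau]$. If not, \eqref{one} gives $z_\sigma\ge0$ on $[a+\sigma,X+R]$. In particular,
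\[
v(X+\sigma,t)\ge V(0)-\eta>V(\sigma)+\eta\ge W(X+\sigma,t),
\]
so $z_0\ge0$ on $[a,X+\sigma]$. We use $z_0$ to the left of $X+\sigma/2$ and $z_\sigma$ to its right, and obtain
\[
v(X+\cdot,t)\ge\max\{V,V(\cdot-\sigma)\}-\eta\quad\text{on }[-R,R].
\]
Since $v$ is defined on $[X-R,X+R]\times[t,t+\tau]$, this contradicts Lemma \ref{Lblow}.

The claim applies at $t=T-\tau$. At that time $v\le V(R-1)+\eta\le1/2$ on $[X+R,X+R_1]$, and $v\le1$ to the right of this interval. By Lemma \ref{Lspeed}, $L$ is nondecreasing and $v\le1$ on $[b,L]$ up to time $T+2\tau$. The claim now applies on all of $[t_0,T]$.

If $L(T)=b(T)+\sigma$, then \eqref{below} gives $L'(T)\ge\mu W_x(b(T),T)>b'(T)$. This is impossible at a first contact. So \eqref{ahead} extends beyond $T$, and the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We prove \eqref{speed} under the following weaker assumption, which is needed later:
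\begin{equation}\label{hyp}
\text{at some time, $v\le1-\delta$ on an interval of length $\Lambda$ and $v\le1$ to its right.}
\end{equation}

\textbf{Step 1: A slow travelling wave.} For small $c>0$ let
\[
W''+cW'-W+W^2=0,\qquad W(0)=3/2,\qquad W'(0)=0 .
\]
Then $H(0)=0$, $H'=-cW'^2$, and $W\to V$ locally uniformly as $c\to0$. On the negative axis $H>0$. So $W$ is increasing there, and $W(a_0)=-1$ for some $a_0<0$. On the positive axis $H<0$. So $0<W<3/2$ and $|W'|\le1$ there, and $W$ spirals into $1$.

Let $b_0$ be the first point after the first minimum at which $W=1$. The total variation of $W$ on $[0,b_0]$ is at most $3$, so $H(b_0)\ge-3c$ and $W'(b_0)^2\ge\frac13-6c$. For $c$ small and $x_1+a_0\ge3$, the wave $W(x-x_1-ct)$ on $x_1+ct+[a_0,b_0]$ thus satisfies (B1) and (B2), with $\sigma=1$, $t_0=0$ and $X=x_1+ct$.

Along \eqref{semi}, the slope $q'$ as a function of $q$ satisfies $\d q'/\d q=k-q(1-q)/q'$, and so it increases with $k$. Hence $q_k$ increases to $+\infty$ if $k>c_\mu$. If $k<c_\mu$, it returns to zero at some $l_k>0$, and $0<q_k<1$ on $(0,l_k)$. Put $k_1=c_\mu/2$. We fix $c<k_1$ so small that, in addition, for some $R_2\in(R+l_{k_1},b_0)$,
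\begin{equation}\label{fit}
1-W(\cdot-1)\ge\tfrac12\ \text{ on }[R,R_2],\qquad 1-W(\cdot-1)>\max_{[0,l_{k_1}]}q_{k_1}\ \text{ on }[R_2-l_{k_1},R_2].
\end{equation}

\textbf{Step 2: Placing the wave.} There is $m\in(0,1/2)$ such that $W\ge m$ on $[0,b_0]$, and $W'\ge m$ at the points of $[a_0,0]$ where $W\le1/2$. So (B3) holds as soon as $|v|+|v_x|<m$ on $x_1+[a_0,b_0+1]$.

By \eqref{decay}, $v\ge P$ and interior estimates, this smallness holds after a waiting time $T_1$, provided $\Lambda$ is large and $x_1$ is the midpoint of the interval in \eqref{hyp}. Here $T_1$ and $\Lambda$ depend only on $\mu$ and $\delta$. After enlarging $\Lambda$, Lemma \ref{Lspeed} with $T=T_1+\tau$ also gives (B4).

We restart time at the end of the waiting period and apply Proposition \ref{Pbar}. For all $t\ge0$, we obtain $0\le\varrho\le2$ in $\Omega=\{x_1+R+ct\le x\le L(t)\}$ and $\varrho\ge1/2$ on the left edge of $\Omega$.

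\textbf{Step 3: The speed.} Since $\varrho\ge0$ in $\Omega$, the usual comparison principle for the Stefan problem \cite{DuLin,DuLou} applies there. For $k>c_\mu$ and $x_2$ large, $q_k(x_2+kt-x)$, truncated at the level $2$, is a supersolution. Hence $\limsup L/t\le c_\mu$.

For $c<k<c_\mu$, the arch $q_k(x_2+kt-x)$ of width $l_k$ stays below $\varrho$ once it lies below $\varrho$ inside $\Omega$. In that case $\liminf L/t\ge k$. By \eqref{below} and \eqref{fit}, this happens for $k=k_1$ at time $0$. The maximum principle then bounds $\varrho$ below by a positive constant between the left edge of $\Omega$ and the crest of this arch.

These two lines diverge. The only bounded entire solution of the Fisher-KPP equation with positive infimum is $1$. So $\varrho\to1$ locally uniformly around the midpoint of the two lines. Every arch with $c<k<c_\mu$ therefore fits below $\varrho$ at some time, and \eqref{speed} follows.\qed

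\section{Study of the threshold solutions}\label{S3}

We now prescribe a Lipschitz boundary value $v(0,t)=d(t)$ and read the control off as $u=-v_x(0,\cdot)$. Initial data are Lipschitz, $C^1$ near the front, and compatible with the boundary values. The standard contraction argument (see \cite{DuLin}) does not use the sign of $\varrho$. It gives a local $H^{2,1}$ solution that depends continuously on the data and continues as long as $v$, $L'$ and $1/L$ stay bounded. The solution is global if $v\le1$. Concatenations of such solutions are controlled solutions, since the trace theorem gives $u\in H^{1/4}$.

\subsection{Construction}

Fix $\varepsilon\in(0,1)$ and $C_0>0$, and put $M:=-P(\varepsilon)$ and $P_\varepsilon:=P(\cdot+\varepsilon)$. Constants in this section depend only on $\varepsilon$ and $C_0$. A \emph{base datum} is an initial datum with
\[
L_0\ge3/2,\qquad v_0(0)=-M,\qquad -M\le v_0\le1,\qquad 1-v_0(x)\le C_0(L_0-x).
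\]
Let $\chi$ be the tent function of height $1$ on $[1/4,3/4]$. We use one of two families, indexed by $\theta\in[0,1]$:
\begin{enumerate}[label=(\Roman*)]
\item initial value $v_0$ and $d(t)=-M+\theta N\chi(t)$;
\item initial value $v_0+\theta N\chi$ and $d=-M$, where we require $v_0=1$ on $[1/4,3/4]$.
\end{enumerate}

We choose $N$ so large that, for $\theta=1$, there is no solution on $[0,1]$ with $L\ge1$. To see that this is possible, let $\psi=x\zeta^4$ on $[0,1]$, where the cutoff $\zeta$ equals $1$ near $0$ and $0$ near $1$. All solutions satisfy $v\ge-M$. As in Lemma \ref{Lblow}, $m=\int v\psi$ satisfies $m'\ge d(t)-C+C^{-1}m^2$. For large $N$ it blows up before $t=1$.

The next lemma is a Fujita-type theorem. We recall its proof by the test function method \cite{MP}.

\begin{lemma}\label{LF}
If $\varphi\ge0$ is a classical solution of $\varphi_t-\varphi_{xx}\ge\varphi^2$ on $[0,\infty)\times[0,\infty)$, then $\varphi=0$.
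\end{lemma}

\begin{proof}
Test with $\psi=x\,\zeta((x^2+t)/R^2)^4$, where $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. The boundary terms have a favourable sign. With $A_R=\{R^2\le x^2+t\le2R^2\}$ we get
\[
\iint\varphi^2\psi\le CR^{-2}\iint_{A_R}\varphi\,x\zeta^2\le C\Big(\iint_{A_R}\varphi^2\psi\Big)^{1/2}.
\]
Thus $x\varphi^2$ is integrable, and then the right-hand side tends to $0$ as $R\to\infty$.
\end{proof}

\begin{proposition}\label{Pthr}
There are $K$, $C$ and $\mu_1>0$ such that, for $\mu\le\mu_1$, each of the families {\rm(I)}, {\rm(II)} contains a global solution with the following properties.
\begin{enumerate}[label=\rm(T\arabic*)]
\item $-M\le v\le K$, $L\ge1$ and $|L'|\le C\mu$.
\item For $t\ge1$, $v(\cdot,t)\ge1$ between any two points where it exceeds $1$.
\item If $v(\cdot,t)\le1$ for some $t\ge1$, then $L(s)=1$ for some $s\le t$.
\end{enumerate}
We call it a \emph{threshold solution}.
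\end{proposition}

\begin{proof}
Let $\Theta=M+N+C_0+1$, $K>2\Theta$, $A=4(K+1)^2$ and $\mu\le1/(2A)$. While $v\le K$, $L\ge1$ and $|L'|\le1$, comparison on $0\le y:=L(t)-x\le1/2$ gives $|v-1|\le Ay(1-y)$. Hence $|L'|\le\mu A\le1/2$. By continuity, $|L'|\le\mu A$ as long as $v\le K$ and $L\ge1$.

Next we show that, if $K$ is large, no global solution with $v\le K$ and $L\ge1$ attains the value $K$. We rescale as in \cite{Giga}. Suppose that $v(x_n,t_n)=K_n\to\infty$ for a sequence of such solutions. Comparison with $\Theta/(1-\Theta t)$ gives $t_n\ge1/(2\Theta)$. The functions $K_n^{-1}v(x_n+K_n^{-1/2}y,\,t_n+K_n^{-1}s)$ are bounded by $1$. Their boundary values and the speeds of their boundaries tend to zero. A subsequence converges to a solution $\varphi\ge0$ of $\varphi_s=\varphi_{yy}+\varphi^2$ on a line or a half-line, defined for all $s$, with $\varphi(0,0)=1$. This contradicts Lemma \ref{LF}. We fix such a $K$.

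Let $\mathcal O$ be the set of $\theta$ for which the solution is global, satisfies $v<K$ and $L>1$ at all times, and satisfies $v(\cdot,t)\le1$ for some $t\ge1$. The last inequality persists once it holds, and $L$ is nondecreasing from then on. At later times, the strong maximum principle and Hopf's lemma give $v<1$ on $[0,L)$ and $v_x(L,t)>0$. These conditions are open in $C^1$, so $\mathcal O$ is open in $[0,1]$.

Since $0\in\mathcal O$ and $1\notin\mathcal O$, there is $\theta\in\overline{\mathcal O}\setminus\mathcal O$. The corresponding solution is global and satisfies (T1), so $v<K$ by the choice of $K$. Then $\theta\notin\mathcal O$ gives (T3). Finally, $v-1$ has at most two sign changes on the parabolic boundary and is negative at $x=0$ for $t\ge1$. So (F2) gives (T2).
\end{proof}

\subsection{Almost stationary times}

\begin{notation}
In the rest of this section we consider a sequence of threshold solutions with $\mu=\mu_n\to0$ and $L_0\le3\lambda$, where $\lambda:=\log(1/\mu)$. We omit the index $n$. Limits and $o(\cdot)$ refer to $n\to\infty$, and statements hold for large $n$. We write
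\[
Z:=L+x_0,\qquad V_X:=V(\cdot-X),\qquad U:=P_\varepsilon+V_X+V_Z,
\]
\[
E(t):=\int_0^{L(t)}\Big(\frac{v_x^2}2+G(v)\Big)\d x,\qquad \D(t):=\int_t^{t+1}\!\!\int_0^{L(s)}v_t^2\,\d x\,\d s .
\]
A time $t$ is \emph{bump-free} if $v(\cdot,t)\le1$, \emph{attached} if $v_x(L(t),t)<0$, and \emph{detached} otherwise. A time $t\ge2$ is \emph{quiet} if $\D(t)\le\mu^{1/4}$.
\end{notation}

By (T1) and parabolic estimates, $v$, $v_x$, $v_{xx}$ and $v_t$ are uniformly bounded and uniformly H\"older continuous for $t\ge2$. For such $t$,
\begin{equation}\label{energy}
E'=-\int_0^Lv_t^2\,\d x+L'\Big(\frac16-\frac{v_x(L,t)^2}{2}\Big)=-\int_0^Lv_t^2\,\d x+O(\mu),\qquad E\ge-C .
\end{equation}
For the lower bound, note that $G(v)\ge0$ unless $v>3/2$. Suppose that the measure of $\{v(\cdot,t)>3/2\}$ were not uniformly bounded. By (T2) there would be points with $v>3/2$ at the centre of arbitrarily long intervals on which $v\ge1$. A limit of translates would be a bounded solution $v\ge1$, $v\not\equiv1$, on $\mathbb R\times[0,\infty)$. Lemma \ref{LF}, applied to $v-1$, excludes this.

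Define
\[
e_0:=\int_{x_0}^\infty V'^2,\qquad E_*:=\int_0^\infty P_\varepsilon'^2+\frac65 .
\]

\begin{lemma}\label{LQ}
Let $t_n\ge2$ and $\D(t_n)\to0$. Then $E(t_n)$ is bounded and $v_t(\cdot,t_n)\to0$ uniformly. Moreover:
\begin{enumerate}[label=\rm(\alph*)]
\item If the $t_n$ are attached, then $v_x(L,t_n)\le-1/2$.
\item If the $t_n$ are detached, there are points $X$ with $X\to\infty$, $L-X\to\infty$ and $\|v(\cdot,t_n)-U\|_{C^1}\to0$. In this case $E(t_n)\to E_*+e_0$.
\item If the $t_n$ are not detached and $L(t_n)\to\infty$, then $\limsup E(t_n)\le E_*-e_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By H\"older continuity, $v_t\to0$ uniformly for $t\in[t_n,t_n+1]$. So every limit $\Phi$ of translates of $v(\cdot,t_n)$ is a bounded steady state. It suffices to argue along subsequences.

Suppose first that $L(t_n)\to\overline L<\infty$. Then $E(t_n)$ is bounded, $\Phi(0)=-M$ and $\Phi(\overline L)=1$. As $\Phi$ vanishes somewhere, $H>0$. Therefore $\Phi'(\overline L)^2>1/3$, and every critical point of $\Phi$ is a strict maximum. If $\Phi'(\overline L)>0$, then $\Phi$ is increasing and $t_n$ is bump-free. Otherwise $t_n$ is attached and (a) holds.

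Suppose now that $L(t_n)\to\infty$. A steady state that is bounded on a half-line has $H=0$, or is the constant $1$ (with $H=-1/6$), or oscillates periodically around $1$. Property (T2) excludes the last case. The continuous function $\frac12v_x^2-G(v)$ is thus uniformly close to the set $\{0,-1/6\}$. It is close to $0$ at $x=0$, hence everywhere.

It follows that the limit at the left end is $P_\varepsilon$. Interior limits are $0$ or translates of $V$. The limit at the right end is $V(\cdot-x_0)$ or $V(\cdot+x_0)$ on $(-\infty,0]$. By (T2), at most one of these profiles exceeds $1$. Hence, up to $o(1)$ in $C^1([0,L])$, the function $v(\cdot,t_n)$ is one of
\[
P_\varepsilon+V_{L+x_0},\qquad P_\varepsilon+V_{L-x_0},\qquad P_\varepsilon+V_X+V_{L+x_0}\quad(X\to\infty,\ L-X\to\infty).
\]
The time $t_n$ is respectively bump-free, attached with $v_x(L,t_n)\to-1/\sqrt3$, and detached.

It remains to compute the energy. Choose $s_n\in[t_n,t_n+1]$ with $\|v_t(\cdot,s_n)\|_{L^2}\to0$. The profile and the energy at $s_n$ agree with those at $t_n$ up to $o(1)$. Remove the neighbourhoods of large radius $r$ of $0$, of $L$ and, in the third case, of $X$. On the remaining intervals, multiplying \eqref{E} by $v$ gives $\int(v_x^2+v^2)\le Ce^{-2r}+o(1)$. So $E(t_n)$ converges to the sum of the energies of the limit profiles. Their energy density is $\Phi'^2$, and the three sums are $E_*-\frac65+e_0$, $E_*-e_0$ and $E_*+e_0$. Since $2e_0<6/5$, the lemma follows.
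\end{proof}

By Lemma \ref{LQ}, $E$ is uniformly bounded at quiet times. Call an interval of length $\mu^{-1/2}$ in $[2,\infty)$ a \emph{window}. By \eqref{energy}, $E$ increases by at most $o(1)$ within a window. If $E\le C\lambda$ at the start of a window, then the times in it that are not quiet have measure $O(\lambda\mu^{-1/4})$, and so $E$ is bounded at its end. Since $E(2)\le C\lambda$, induction shows that
\begin{equation}\label{quiet}
\text{in every window, the times that are not quiet have measure } o(\mu^{-1/2}),
\end{equation}
uniformly over all windows.

\subsection{Motion of the bump}

\begin{proposition}\label{Pmot}
Let $t_0\ge2$ be times with $\D(t_0)\to0$, and put $\ell:=\sqrt\lambda$. If $t_0$ is not detached, no later quiet time is detached. If $t_0$ is detached, there is $\beta\in(t_0,\infty]$ with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item On $I=[t_0,\beta-\ell]$ there is a $C^1$ function $X$ such that, uniformly on $I$,
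\[
X\to\infty,\quad L-X\to\infty,\quad \|v-U\|_{C^1}+|X'|\to0,\quad L'=(1+o(1))\,\mu/\sqrt3 .
\]
\item If $\beta<\infty$, some time in $[\beta,\beta+\ell]$ is not detached, and no quiet time $t\ge\beta$ is detached.
\item For some constant $C$, uniformly on $J=[t_0+C\lambda,\beta-C\lambda]$,
\begin{equation}\label{law}
X'=60\big(e^{-X-\varepsilon}+e^{X-Z}\big)+o(\omega),\qquad\omega:=e^{-X}+e^{X-Z}+\mu .
\end{equation}
\end{enumerate}
The intervals $I$ and $J$ may be empty.
\end{proposition}

\begin{proof}
Let $t_0$ be detached. Let $\beta$ be the first later time at which $E=E_*$ or $L=L(t_0)-1$.

\textbf{Step 1: Proof of (a).} Take any $t_n\in I$. Then $E(t_n)\le E_*+e_0+o(1)$, by Lemma \ref{LQ} at $t_0$ or at a quiet time of the preceding window. By \eqref{energy} there is $s_n\in[t_n+1,t_n+\ell]$ with $\D(s_n)\le C/\ell$. Since $E(s_n)\ge E_*$ and $L(s_n)\to\infty$, Lemma \ref{LQ} gives $E(s_n)\to E_*+e_0$. Hence $E(t_n)\to E_*+e_0$ and $\D(t_n)\to0$. So $t_n$ is detached and Lemma \ref{LQ}(b) applies. As the sequence $t_n$ was arbitrary, the conclusions are uniform on $I$. The formula for $L'$ follows from \eqref{const}.

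We fix $X(t)$ by requiring that $w:=v-U$ satisfy
\begin{equation}\label{orth}
\int_0^Lw\,V_X'\,\d x=0 .
\end{equation}
The derivative of the left-hand side is $\frac65+o(1)$ with respect to $X$ and $o(1)$ with respect to $t$. By the implicit function theorem, this changes $X$ by $o(1)$ and gives $X\in C^1$ with $X'=o(1)$.

\textbf{Step 2: Proof of (b).} By (a), $L(\beta)\ge L(t_0)-o(1)$, so $E(\beta)=E_*$. Some $s\in[\beta,\beta+\ell]$ has $\D(s)\le C/\ell$ and $E(s)\le E_*+o(1)$. By Lemma \ref{LQ}(b) it is not detached.

Suppose that there are quiet detached times after $\beta$. Choose one, $t$, at distance less than $1$ from their infimum. Then $L(t)\to\infty$ and $E(t)\to E_*+e_0$. If $t\le\beta+2\mu^{-1/2}$, this contradicts $E(\beta)=E_*$. Otherwise, \eqref{quiet} gives a quiet time in $[t-2\mu^{-1/2},t-1]$. That time is not detached, and Lemma \ref{LQ}(c) gives a contradiction. The same argument, started at $t_0$, proves the first assertion of the proposition.

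\textbf{Step 3: Projection.} Since the nonlinearity is quadratic,
\begin{equation}\label{weq}
w_t=w_{xx}+(2U-1)w+w^2+S+X'V_X'+L'V_Z',\qquad S:=2(P_\varepsilon V_X+V_XV_Z+P_\varepsilon V_Z).
\end{equation}
The exponential tails give $|S|\le C\omega$ on $[0,L]$ and $|w(0,t)|+|w(L,t)|\le C\omega$. They also give $|P_\varepsilon V_Z|\le Ce^{-Z}=o(\omega)$. By \eqref{const}, $2\int e^{\pm y}VV'\,\d y=\mp12$. Dominated convergence therefore yields
\[
\int_0^LS\,V_X'\,\d x=-72\big(e^{-X-\varepsilon}+e^{X-Z}\big)+o(\omega).
\]

Differentiate \eqref{orth}, insert \eqref{weq} and integrate by parts, using $V'''+(2V-1)V'=0$. The boundary terms are $o(\omega)$, because $\|w\|_{C^1}\to0$. The terms $\int(2P_\varepsilon+2V_Z+w)wV_X'$ are $o(\|w\|_\infty)$. Finally $L'\int V_Z'V_X'=o(\mu)$ and $X'\int wV_X''=o(|X'|)$. We obtain
\begin{equation}\label{proj}
\big(\tfrac65+o(1)\big)X'=72\big(e^{-X-\varepsilon}+e^{X-Z}\big)+o(\omega)+o(\|w\|_\infty)\quad\text{on }I .
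\end{equation}
So (c) follows once we show that $\|w\|_\infty\le C\omega$ on $J$.

\textbf{Step 4: Estimate of $w$.} We claim that there is an integer $k$ such that, for $n\ge k$ and $[t-k,t+k]\subset I$,
\begin{equation}\label{contr}
\|w(t)\|_\infty\le\tfrac14\sup_{|s-t|\le k}\|w(s)\|_\infty+k\,\omega(t).
\end{equation}
If not, for each $k$ the inequality fails for some $n\ge k$ and some $t_k$. Let $m_k$ be the supremum, and choose $x_k$ with $|w(x_k,t_k)|\ge m_k/4$. Then $\omega(t_k)\le m_k/k$. By (a), $\omega'=o(\omega)$. By \eqref{proj}, the last four terms of \eqref{weq} and the boundary values of $w$ are therefore $o(m_k)$ on bounded time intervals around $t_k$.

After a translation, a subsequence of $w/m_k$ converges near $(x_k,t_k)$ to a bounded solution $z\not\equiv0$ of
\[
z_t=z_{xx}+(2\Phi-1)z,\qquad t\in\mathbb R .
\]
There are four cases:
\begin{itemize}
\item $\Phi=0$ on $\mathbb R$;
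\item $\Phi=V$ on $\mathbb R$, and $\int zV'=0$ by \eqref{orth};
\item $\Phi=P_\varepsilon$ on $(0,\infty)$, and $z(0,t)=0$;
\item $\Phi=V(\cdot-x_0)$ on $(-\infty,0)$, and $z(0,t)=0$.
\end{itemize}
In each case $2\Phi-1\le-1/2$ for large $|x|$, so comparison gives $|z|\le Ce^{-|x|/2}$. Thus $z$ is a bounded entire orbit of a self-adjoint semigroup on $L^2$. By the spectral theorem it is stationary. A decaying stationary solution is a multiple of $\Phi'$, and is zero if $\Phi=0$. The orthogonality condition, or $\Phi'(0)\ne0$, then forces $z=0$. This contradiction proves \eqref{contr}.

With $k$ now fixed, $\omega(s)\le2\omega(t)$ for $|s-t|\le k$. So $f=\|w\|_\infty/\omega$ satisfies $f(t)\le\frac12\sup_{|s-t|\le k}f(s)+k$, and $f\le1/\mu$ on $I$. After $\lceil\log_2(1/\mu)\rceil$ iterations we get $f\le2k+1$ on $J$.
\end{proof}

\section{Study of the critical length}\label{S4}

\subsection{The Riccati equation}

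On $J$ we introduce
\[
p:=e^{X-(Z-\varepsilon)/2},\qquad r:=\frac{120\sqrt3}{\mu}\,e^{-(Z+\varepsilon)/2}=j_0\,e^{(L_c(\mu)-L-\varepsilon)/2}.
\]
The variable $r$ decreases with time, and $\d r/\d L=-r/2$. Dividing \eqref{law} by $L'$ gives
\[
\frac{\d X}{\d L}=(1+o(1))\,\frac r2\Big(p+\frac1p\Big)+o(1).
\]
Consequently,
\begin{equation}\label{ric}
\frac{\d p}{\d r}=-(1+o(1))(1+p^2)+(1+o(1))\frac pr\qquad\text{uniformly on }J .
\end{equation}

\begin{lemma}\label{LR}
Consider the equation $p'=-(1+p^2)+p/r$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $r_0>j_0$, there is no positive solution on $(0,r_0)$.
\item If $0<r_0<j_0$, the solution with $p(r_0)=0$ exists on $(0,r_0]$ and tends to $0$ as $r\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solutions are the quotients $(c_1J_0+c_2Y_0)/(c_1J_1+c_2Y_1)$ of Bessel functions. The solution $p_*=J_0/J_1$ is positive on $(0,j_0)$, vanishes at $j_0$, and tends to $+\infty$ as $r\to0$. All quotients with $c_2\ne0$ tend to $0$ as $r\to0$.

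A solution as in (a) would exceed $p_*$ at $j_0$, and hence on $(0,j_0]$, which is impossible. The solution in (b) is trapped between $0$ and $p_*$ for $r<r_0$, and it differs from $p_*$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}(i)}

We start with short habitats.

\begin{lemma}\label{Lend}
Let $M>0$. If $\mu$ is small enough, depending on $M$, then every $C^1$ state with $0\le\varrho_0\le1+M$, $\varrho_0(L_0)=0$ and $L_0\le3/2$ is eradicable.
\end{lemma}

\begin{proof}
Lower $\varrho(0,t)$ linearly to $0$ on $[0,1]$ and keep it there. Then $\varrho\ge0$ and $L'\ge0$. While $L\le2$, comparison gives $\varrho\le Ce^{-5t/4}\cos\big(\frac32(x-1)\big)$, and so
\[
\frac{\d}{\d t}\Big(\frac{L^2}{2\mu}+\int_0^Lx\varrho\,\d x\Big)=\varrho(0,t)+\int_0^Lx\varrho(1-\varrho)\,\d x\le Ce^{-5t/4}.
\]
Hence $L^2\le\frac94+C\mu<4$ at all times. Thus $L$ converges to some $\overline L>0$, and $\varrho\to0$ in $C^1$ by parabolic estimates. We conclude with (F4).
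\end{proof}

Suppose that (i) fails for a sequence of states with $\mu\to0$. Take $\varepsilon=\gamma/2$ and $M=-P(\varepsilon)$. By Lemma \ref{Lend}, $L_0>3/2$. We pass to subsequences when needed.

\textbf{Step 1: Preparation.} During one unit of time, raise $\varrho(0,t)$ linearly to $1+M$. Then $0\le\varrho\le1+M$ and $L'\ge0$. For $t\le s\le1$, comparison gives
\[
\varrho(x,t)\le2(1+M)\,e^t\operatorname{erf}\frac{L(s)-x}{2\sqrt t}.
\]
So $\varrho(x,s)\le C(L(s)-x)/\sqrt s$ and $L(1)=L_0+O(\mu)$. The state at time $1$ is thus a base datum, with $C_0$ depending only on $\varepsilon$. We restart time and follow the threshold solution of family (I).

\textbf{Step 2: The bump catches the front.} Let $t_0$ be a quiet time of the first window. If $t_0$ is not detached, put $\beta=t_0$. Otherwise take $\beta$ from Proposition \ref{Pmot}. We claim that $\beta<\infty$.

Suppose that $\beta=\infty$. At the start of $J$ we have $L\le L_c(\mu)-\gamma+o(1)$, so $r>r_0:=j_0e^{\gamma/8}$. Afterwards $r$ decreases to $0$. By \eqref{ric}, $\vartheta=\arctan p\in(0,\pi/2)$ satisfies
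\[
\frac{\d\vartheta}{\d r}=-1+\frac{\sin2\vartheta}{2r}+o(1)\quad\text{locally uniformly on }(0,r_0].
\]
A subsequence converges to a solution of the limit equation with values in $[0,\pi/2]$. This solution cannot equal $0$ or $\pi/2$ at a point of $(0,r_0)$, since its derivative there would be $-1$. Its tangent then contradicts Lemma \ref{LR}(a). So $\beta<\infty$.

\textbf{Step 3: The front retreats.} Let $t_f\le\infty$ be the first bump-free time in $[1,\infty)$. By (T1) and Proposition \ref{Pmot}(a), $L\ge\frac32-o(1)$ on $[0,\beta]$. So $t_f>\beta$ by (T3).

All quiet times in $[\beta,t_f)$ are attached, by Proposition \ref{Pmot}. At these times $L'\le-\mu/2$, by Lemma \ref{LQ}(a). By \eqref{quiet} and (T1), $L$ drops by at least $\sqrt\mu/4$ over each window contained in $[\beta,t_f]$. Since $L\ge1$, the time $t_f$ is finite.

By (T3), $L(s)=1$ for some $s\in(\beta,t_f]$. Splitting $[s,t_f]$ into windows and one shorter interval, we find $L(t_f)\le1+C\sqrt\mu\le3/2$. At time $t_f$ we also have $0\le\varrho\le1+M$. Lemma \ref{Lend} now shows that the original state is eradicable, a contradiction.\qed

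\subsection{Proof of Theorem \ref{T2}(ii)}

Suppose that \eqref{speed} fails for a sequence of global controlled solutions $(v,L)$ as in (ii), with $\mu\to0$. Put
\[
\sigma=\varepsilon=\gamma/6,\qquad \tilde\mu=e^{-\sigma}\mu,\qquad\lambda=\log(1/\tilde\mu),\qquad \tilde L_0=L_c(\tilde\mu)=L_c(\mu)+2\sigma\le L_0-4\sigma .
\]

\textbf{Step 1: The barrier.} Choose $\alpha\in(0,\varepsilon]$ with $1/\alpha>\max|\varrho_0'|$. Take as base datum the piecewise linear function through the points
\[
(0,-M),\ (\alpha,1),\ (2,1),\ (3,1-\delta),\ (\tilde L_0-3,1-\delta),\ (\tilde L_0-2,1),\ (\tilde L_0,1).
\]
It lies above $P$, and we may take $C_0=1+M$. Let $(\tilde v,\tilde L)$ be the threshold solution of family (II) with coefficient $\tilde\mu$. The notation of Section \ref{S3} now refers to this solution.

Apply Lemma \ref{Lspeed} to $\tilde v$ with $T=\lambda^{1/2}$. Together with (F1) and interior estimates, it shows that at time $T$ we have $|\tilde v|+|\tilde v_x|\le Ce^{-\kappa\sqrt\lambda}$ at distance more than $C\lambda^{1/2}$ from both ends. Hence $E(\lambda^{1/2})\le C\lambda^{1/2}$. By \eqref{energy}, some $t_0\in[\lambda^{1/2},\lambda^{2/3}]$ has $\D(t_0)\le C\lambda^{-1/6}$.

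By Lemma \ref{Lspeed} with $T=\lambda^{2/3}$, up to time $t_0$ the function $\tilde L$ is nondecreasing and $\tilde v\le1$ for $x\ge C\lambda^{2/3}$. So $t_0$ is not attached, and by (T3) it is not bump-free. It is therefore detached, and $X(t_0)\le C\lambda^{2/3}$.

\textbf{Step 2: The bump never catches the front.} We apply Proposition \ref{Pmot}. Since $X'=o(1)$, we have $X=o(\lambda)$ on $I\cap[t_0,t_0+C\lambda]$. If $J$ is not empty, then at its start $p\to0$ and $r\to r_0:=j_0e^{-\sigma/2}<j_0$.

Choose $r_1\le1/4$ at which the solution of Lemma \ref{LR}(b) is less than $1/2$. By continuous dependence in \eqref{ric}, $p$ is bounded while $r\ge r_1$, and $p<1$ when $r=r_1$. For $r\le r_1$, equation \eqref{ric} gives $\d p/\d r>0$ whenever $p=1$. So $p$ stays below $1$ as $r$ decreases. Thus $p\le C$ on $J$. Using $X'=o(1)$ on the rest of $I$, we get
\begin{equation}\label{half}
X\le\tilde L/2+o(\lambda)\quad\text{on }I\cup\{t_0\}.
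\end{equation}

Suppose that $\beta<\infty$, and let $t_1=\max(t_0,\beta-\ell)$. At time $t_1$ we have $\tilde v\le1/2$ on $[X+3,\tilde L-2]$ and $\tilde v\le1$ to the right of this interval. By \eqref{half} its length is at least $\lambda/2$. Lemma \ref{Lspeed} with $T=2\ell$ shows that $\tilde L$ is nondecreasing on $[t_1,\beta+\ell]$, and hence on $[0,\beta+\ell]$. Then no time in $[\beta,\beta+\ell]$ is attached, and by (T3) none is bump-free. This contradicts Proposition \ref{Pmot}(b). So $\beta=\infty$, $\tilde L$ is nondecreasing, and $\tilde L(t)\to\infty$ as $t\to\infty$.

\textbf{Step 3: Comparison.} Set $W(x,t)=\tilde v(x-2\sigma,t)$, $a=2\sigma$ and $b=\tilde L+2\sigma$. We check the hypotheses of Proposition \ref{Pbar}.

Condition (B1) holds because $P(\sigma)<P(2\sigma)$. Condition (B2) holds with the bump at $X+2\sigma$, by Proposition \ref{Pmot}(a) and because $b'=\tilde\mu W_x(b,t)<\mu W_x(b,t)$.

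For (B3), the function $v(\cdot,0)-W(\cdot-s,0)$ is decreasing on the first linear piece, by the choice of $\alpha$. It is nonpositive afterwards, because $v(\cdot,0)\le1$ everywhere and $v(\cdot,0)\le1-\delta$ on $[1,L_0-1]$.

For (B4), apply Lemma \ref{Lspeed} to $v$ with $T=t_0+\tau\le2\lambda^{2/3}$. During this time $v\le1$ for $x\ge C\lambda^{2/3}$ and $L\ge L_0$, while $b+\sigma\le L_0-\sigma+o(1)$.

Proposition \ref{Pbar} now shows that, for all $t\ge t_0$, we have $v\le1/2$ on $[X+2\sigma+R,\,b-2]$ and $v\le1$ to the right of this interval. By \eqref{half}, its length tends to infinity with $t$. So \eqref{hyp} holds with $\delta=1/2$ at some time, and \eqref{speed} follows from the proof of Theorem \ref{T1}. This contradiction completes the proof.\qed

\section{Conclusion}\label{S5}

The Fisher-Stefan system is locally exactly controllable to all its smooth trajectories, yet for every $\mu>0$ it has admissible states that cannot be eradicated in any time. For small $\mu$ and established populations, the transition occurs at the length $L_c(\mu)+o(1)$. This length is much larger than the threshold $\pi$ for nonnegative densities, but it grows only logarithmically as the front slows down. Our results do not describe the $o(1)$ window around $L_c(\mu)$, and they do not give a sharp threshold when $\mu$ is not small.

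\begin{thebibliography}{99}

\bibitem{BFS} B\'arcena-Petisco J.A., Fern\'andez-Cara E., Souza D.A.: Exact controllability to the trajectories of the one-phase Stefan problem. J. Differ. Equ. 376, 126--153 (2023)

\bibitem{BEMP} Boutaayamou I., Et-tahri F., Maniar L., Periago F.: Control of the Fisher-Stefan system. arXiv:2503.23154 (2025)

\bibitem{CDNZ} Cao H., Du Y., Ni W., Zhang X.: Trichotomy dynamics of a free boundary model for biological invasion. arXiv:2606.15612 (2026)

\bibitem{CP} Carr J., Pego R.L.: Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$. Commun. Pure Appl. Math. 42, 523--576 (1989)

\bibitem{CLZG} Chen X., Lou B., Zhou M., Giletti T.: Long time behavior of solutions of a reaction-diffusion equation on unbounded intervals with Robin boundary conditions. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 33, 67--92 (2016)

\bibitem{CLT} Colle B., Loh\'eac J., Takahashi T.: Controllability of the Stefan problem by the flatness approach. Syst. Control Lett. 174, 105480 (2023)

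\bibitem{CT} Coron J.-M., Tr\'elat E.: Global steady-state controllability of one-dimensional semilinear heat equations. SIAM J. Control Optim. 43, 549--569 (2004)

\bibitem{DuLin} Du Y., Lin Z.: Spreading-vanishing dichotomy in the diffusive logistic model with a free boundary. SIAM J. Math. Anal. 42, 377--405 (2010)

\bibitem{DuLou} Du Y., Lou B.: Spreading and vanishing in nonlinear diffusion problems with free boundaries. J. Eur. Math. Soc. 17, 2673--2724 (2015)

\bibitem{DLZ} Du Y., Lou B., Zhou M.: Nonlinear diffusion problems with free boundaries: convergence, transition speed and zero number arguments. SIAM J. Math. Anal. 47, 3555--3584 (2015)

\bibitem{DuMatano} Du Y., Matano H.: Convergence and sharp thresholds for propagation in nonlinear diffusion problems. J. Eur. Math. Soc. 12, 279--312 (2010)

\bibitem{DPRM} Dunbar W.B., Petit N., Rouchon P., Martin P.: Motion planning for a nonlinear Stefan problem. ESAIM Control Optim. Calc. Var. 9, 275--296 (2003)

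\bibitem{FS} Fern\'andez-Cara E., de Sousa I.T.: Local null controllability of a free-boundary problem for the semilinear 1D heat equation. Bull. Braz. Math. Soc. 48, 303--315 (2017)

\bibitem{FZ} Fern\'andez-Cara E., Zuazua E.: Null and approximate controllability for weakly blowing up semilinear heat equations. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17, 583--616 (2000)

\bibitem{FH} Fusco G., Hale J.K.: Slow-motion manifolds, dormant instability, and singular perturbations. J. Dyn. Differ. Equ. 1, 75--94 (1989)

\bibitem{Giga} Giga Y.: A bound for global solutions of semilinear heat equations. Commun. Math. Phys. 103, 415--421 (1986)

\bibitem{KY} Kaneko Y., Yamada Y.: A free boundary problem for a reaction-diffusion equation appearing in ecology. Adv. Math. Sci. Appl. 21, 467--492 (2011)

\bibitem{Kaplan} Kaplan S.: On the growth of solutions of quasi-linear parabolic equations. Commun. Pure Appl. Math. 16, 305--330 (1963)

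\bibitem{Matano} Matano H.: Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29, 401--441 (1982)

\bibitem{MP} Mitidieri E., Pohozaev S.I.: A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. Proc. Steklov Inst. Math. 234 (2001)

\bibitem{PQS} Pol\'a\v{c}ik P., Quittner P., Souplet Ph.: Singularity and decay estimates in superlinear problems via Liouville-type theorems. Part II: Parabolic equations. Indiana Univ. Math. J. 56, 879--908 (2007)

\bibitem{PTZ} Pouchol C., Tr\'elat E., Zuazua E.: Phase portrait control for 1D monostable and bistable reaction-diffusion equations. Nonlinearity 32, 884--909 (2019)

\bibitem{Q} Quittner P.: Optimal Liouville theorems for superlinear parabolic problems. Duke Math. J. 170, 1113--1136 (2021); arXiv:2003.13223

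\bibitem{Sattinger} Sattinger D.H.: On the total variation of solutions of parabolic equations. Math. Ann. 183, 78--92 (1969)

\end{thebibliography}
\end{document}
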